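# Restless Bandits with Average Reward under Arbitrary Constraints: Signed Virtual States in Place of Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward restless bandits in which the joint action must lie in an arbitrary set $\mathcal F\subseteq\{0,1\}^N$ at every step. Existing asymptotic optimality results cover a fixed number of linear budgets, each proportional to $N$. We show that, for every $\mathcal F$, the loss relative to Whittle's relaxation is governed by a one-shot problem: correcting a vector of independent coin flips so that it lies in $\mathcal F$.

The reduction gives each arm a virtual state that is a *signed* measure. Whatever actions are imposed, even by an adversary, the actions that the arms propose at each time are exactly independent, and an overruled proposal costs its arm a bounded amount of reward. The single-armed policies need to mix, but no global attractor or synchronization assumption is used. As a result, we determine the worst-case relaxation gap within a factor of four for every $\mathcal F$.

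When $\mathcal F$ is downward closed, the policy becomes random backoff. For arms of bounded memory, the relaxation is then asymptotically tight exactly when the correlation gap of $\mathcal F$ tends to one. We obtain a decentralized policy with an $O(1/\sqrt B)$ gap on networks of any size with capacities at least $B$, and a constant-factor approximation under matroid constraints.

## 1 Introduction

A restless bandit (RB) is a collection of $N$ Markov decision processes, called arms, each with a passive and an active action. The arms interact only through a constraint on which of them may be active together. In Whittle's model [Whi88] the constraint is a count: $\alpha N$ arms are active at each step. Applications often impose more. Wireless links interfere with their neighbors, a switch activates a matching, and flows share the edges of a network.

This paper treats the long-run average reward when the constraint is an arbitrary set $\mathcal F$ of action vectors. Optimal control is PSPACE-hard already for a count [PT99]. The usual benchmark is therefore Whittle's relaxation, which constrains only time averages and yields one policy per arm. The task is to convert these policies into a feasible one with little loss.

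**Prior work and the role of the budget constraint.** Index and priority policies accomplish this as $N\to\infty$ under a global attractor property [WW90, Ver16, GGY21]. Hong, Xie, Chen and Wang [HXCW23] removed that property with Follow-the-Virtual-Advice (FTVA). Each arm simulates a virtual copy of itself, and the real actions follow the virtual ones as far as the budget permits. The virtual actions are independent, so only $O(\sqrt N)$ of them must be overruled. In discrete time, FTVA needs the synchronization assumption (SA): an arm that copies the virtual actions must eventually meet the virtual state. When SA fails, FTVA can be suboptimal [HXCW24, GA24].

Later policies dispense with SA by giving up independence. A central scheduler steers a growing part of the population toward equilibrium [HXCW24, Yan24, GA24, ZHW25, HZXCW26]. That part uses a proportional share of each budget and leaves slack that other arms can use. A general $\mathcal F$ offers no such slack, and these results concern a fixed number of linear constraints with budgets proportional to $N$. Two questions remain:

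1. For which constraints can single-armed policies be converted with little loss, and what determines the loss?
2. Can the conversion work without SA and without a scheduler that coordinates all arms?

| Paper | Constraint | Gap | Conditions on the arms |
|---|---|---|---|
| [WW90, Ver16] | one budget | $o(1)$ | global attractor |
| [HXCW23] | one budget | $O(1/\sqrt N)$ | SA |
| [HXCW24] | one budget | $O(1/\sqrt N)$ | mixing |
| [ZHW25] | fixed number of budgets | $O(1/\sqrt N)$ | mixing |
| [HZXCW26] | fixed number of budgets | $O(1/N)$ | mixing, non-degeneracy, local stability |
| This paper | any set $\mathcal F$ | worst case within a factor 4 | mixing |
| This paper | any number of budgets, each at least $B$ | $O(1/\sqrt B)$ | mixing |

*Table 1: Average-reward results. In the last row each arm uses a bounded number of budgets. The models of [ZHW25, HZXCW26] also allow state-dependent consumption, which ours does not.*

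**Our contributions.** We answer both questions for fully heterogeneous arms.

- **Exact independence without SA (Theorem 1).** Each arm proposes actions using only its own history. However the proposals are overruled, those made at any given time are independent across arms and have the prescribed marginals.
- **The worst-case gap for every constraint (Theorem 2).** The conversion loss is at most a static quantity $\Gamma$, built from the weighted Hamming distance between independent coin flips and $\mathcal F$. For every $\mathcal F$ there are arms on which every policy falls $\Gamma/4$ short of the relaxation.
- **Random backoff (Theorem 3).** For downward-closed $\mathcal F$, it suffices that a refused arm stay silent for a suitable random time. This yields a necessary and sufficient condition for the relaxation to be tight, local policies for networks, and approximation guarantees for matroids (Corollaries 2–4).

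**Intuitions.** Suppose that a virtual state has law $\nu$ and the real state is $s$. We would like to declare, with probability $\theta$, that the two are equal. To preserve the virtual law, we must otherwise replace $\nu$ by $(\nu-\theta\delta_s)/(1-\theta)$. An ordinary coupling requires $\theta\le\nu(s)$, and $\nu(s)$ may be tiny or zero.

We drop this requirement and let $\nu$ have negative entries. Only the *action* probabilities computed from $\nu$ have to be valid, and mixing keeps them valid if $\theta$ is small. Linearity then shows that the joint law of the proposals at each time is the same as for $N$ undisturbed arms.

**Other related work.** We take from [HXCW23] the use of virtual processes and the idea of charging the loss to overruled actions. Under SA, their proof extends to a general $\mathcal F$ with little change. The new ingredient here is independence without SA. The update of $\nu$ is a signed version of the residual kernel in Nummelin's splitting [Num78], and random backoff comes from multiple-access protocols [MB76].

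The one-shot problem is the subject of correlation gaps and contention resolution [ADSY10, Yan11, CVZ14]. Rounding of independent per-arm schedules has been used for recharging and blocking bandits [KI18, PC21]. Guha, Munagala and Shi [GMS10] give constant-factor policies for other structured arms. Xu et al. [XWKT25] approach RBs with combinatorial actions through reinforcement learning. We know of no earlier average-reward guarantee for general mixing arms under general constraints.

**Paper organization.** Section 2 states the problem, Section 3 describes the framework, and Section 4 gives the results for arbitrary constraints. Section 5 treats downward-closed constraints, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Setup

Arm $i\in[N]$ has a finite state space $\mathbb S_i$, actions $\{0,1\}$, transition probabilities $P_i(s,a,s')$ and rewards $r_i(s,a)\ge0$. Its state and action at time $t$ are $S_i(t)$ and $A_i(t)$. Given the actions, the arms move independently. The initial state is arbitrary.

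Fix a nonempty set $\mathcal F\subseteq\{0,1\}^N$. A policy $\pi$ may be randomized and history dependent, and must satisfy $A(t)\in\mathcal F$ for all $t$. Its value is

$$V^\pi=\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E\,r_i(S_i(t),A_i(t)).$$

Let $V^*=\sup_\pi V^\pi$. The *optimality gap* of $\pi$ is $V^*-V^\pi$. These are totals over the arms, so per-arm gaps are obtained by dividing by $N$.

## 3 Follow-the-Signed-Advice: A framework for arbitrary constraints

### 3.1 Single-armed problems

Whittle's relaxation optimizes over probability distributions $y_i$ on $\mathbb S_i\times\{0,1\}$:

$$
\begin{aligned}
V^{\rm rel}=\max\ &\sum_{i,s,a}r_i(s,a)\,y_i(s,a)\\
\text{subject to }&\sum_{s,a}y_i(s,a)P_i(s,a,s')=\sum_a y_i(s',a)\quad\forall i,s',\\
&\Big(\sum_s y_i(s,1)\Big)_{i\in[N]}\in\operatorname{conv}\mathcal F .
\end{aligned}\tag{LP}
$$

Every limit point of the time-averaged state-action frequencies of a policy is feasible for (LP). Hence $V^*\le V^{\rm rel}$.

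Our framework takes as input a stationary policy $\bar\pi_i$ for each arm, whose Markov chain has a single recurrent class. We drop the index $i$ when discussing one arm. Let $\bar P$ be the transition matrix and $\mu$ its stationary distribution, a row vector. Let $p$ be the column vector $p(s)=\bar\pi(1\mid s)$. The *rate* of the policy is $x=\mu p$, and its *value* $v$ is its stationary reward.

The *conversion loss* of an $N$-armed policy $\pi$ is $\sum_iv_i-V^\pi$. We call the inputs *LP-optimal* if their stationary state-action distributions solve (LP). In that case the conversion loss bounds both $V^*-V^\pi$ and $V^{\rm rel}-V^*$.

### 3.2 Constructing the $N$-armed policy

Each arm keeps a virtual state $\nu\in\mathbb R^{\mathbb S}$, a row vector whose entries sum to one but may be negative. An arm is either *attached* or *detached*, and a detached arm has an age $j$. Each arm also has a positive integer parameter $D$, specified in Section 4.1. We write $\theta=1/(D+1)$, and $\delta_s$ for the point mass at $s$.

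> **Algorithm 1: Follow-the-Signed-Advice (FTSA)**
>
> Initially every arm is detached, with $j=0$ and $\nu=\mu$. For $t=0,1,2,\dots$:
>
> 1. **Reattach.** Each detached arm with $j\ge D$ tosses a coin. With probability $\theta$ it becomes attached and sets $\nu\gets\delta_{S(t)}$. Otherwise it sets $\nu\gets(\nu-\theta\delta_{S(t)})/(1-\theta)$.
> 2. **Advise.** Each arm draws $\widehat A(t)\sim\text{Bernoulli}(\nu p)$. An attached arm then sets $\nu\gets P(S(t),\widehat A(t),\cdot)$. A detached arm sets $\nu\gets\nu\bar P$ and $j\gets j+1$.
> 3. **Arbitrate.** An arbiter chooses the real action vector in $\mathcal F$. Each attached arm with $A(t)\ne\widehat A(t)$ becomes detached, with $j=0$.
> 4. **Move.** The arms make their transitions. Each attached arm sets $\nu\gets\delta_{S(t+1)}$.

All coins are independent. An *arbiter* is any rule that does not see future randomness. It may inspect the whole history, including the virtual states and the current advice. We say that an arm is *overruled* when $A(t)\neq\widehat A(t)$.

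### 3.3 Discussion on FTSA and the role of signed states

The arbiter decides which arms become detached, but step 3 changes no virtual state. Every other step is linear in expectation and independent across arms. This is why the arbiter cannot bias the advice at any fixed time. It can still influence how the advice is correlated *over time*, which lets the advice respond to the real state.

**An example.** Let $\mathbb S=\{0,1\}$. The active action flips the state, the passive action keeps it, and the reward is $\mathbf 1\{s=0\}$. Exactly half of the arms must be active. The LP-optimal policy has $p=(1/3,1)$ and $v=3/4$.

Two copies that start apart and take the same actions never meet, so SA fails. From a uniformly random initial state, any actions chosen without looking at real states earn only $1/2$. This includes FTVA with random tie-breaking. By (2) below, FTSA with the same tie-breaking earns $3/4-O(1/\sqrt N)$ per arm.

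## 4 Theoretical results on optimality gap

### 4.1 Settling time

For one arm, put

$$\beta=\min\{x,1-x\},\qquad \eta_k=\max_s\big|(\bar P^kp)(s)-x\big| .$$

Thus $\eta_k$ measures how much the current state affects the activation probability $k$ steps later.

**Assumption 1.** Each arm's parameter $D$ is a *settling time* for its policy, meaning that

$$\sum_{k\ge0}(1+1/D)^k\,\eta_k\le \beta D/2. \tag{1}$$

Any integer larger than a settling time is again one.

Let $h$ be the bias function of $\bar\pi$, normalized by $\min h=0$. That is, $\sum_a\bar\pi(a\mid s)G(s,a)=v+h(s)$, where $G(s,a)=r(s,a)+\sum_{s'}P(s,a,s')h(s')$. Define

$$H=\max\{G(s,a):\bar\pi(a\mid s)>0\},\qquad \ell=2Dv+H .$$

The number $\ell$ will be the price of overruling the arm once.

The *mixing time* $\tau$ is the least $k\ge1$ for which any two rows of $\bar P^k$ are within total variation distance $1/2$. It is finite for every aperiodic unichain.

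**Lemma 1.** If $\beta>0$ and $\tau<\infty$, then $D=\lceil6\tau/\beta\rceil$ is a settling time. With this choice and rewards in $[0,1]$, we have $H\le3\tau$ and $\ell\le17\tau/\beta$.

A policy that always takes the same action has $\eta_k=0$, so $D=1$ works. This covers $x\in\{0,1\}$ under the unichain assumption of [HXCW23].

### 4.2 Bounds on conversion loss and optimality gap

Throughout, $Q$ denotes a vector of independent $\text{Bernoulli}(x_i)$ variables.

**Theorem 1 (exact decoupling).** Under Assumption 1, FTSA is well defined, and the following hold for every arbiter.

(a) For every $t$, the advice vector $\widehat A(t)$ has the same distribution as $Q$.

(b) For every arm $i$ and horizon $T$,

$$\sum_{t<T}\mathbb E\,r_i(S_i(t),A_i(t))\ \ge\ Tv_i-\ell_i\Big(1+\sum_{t<T}\mathbb P\big(A_i(t)\ne\widehat A_i(t)\big)\Big).$$

Any method for correcting $Q$ into $\mathcal F$ therefore gives an RB policy. For weights $c\in\mathbb R_+^N$, define

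$$d(c)=\mathbb E\min_{a\in\mathcal F}\sum_ic_i|Q_i-a_i|,\qquad 
\Gamma(c)=\min_{U\subseteq[N]}\Big\{\sum_{i\notin U}v_i+d(c\mathbf 1_U)\Big\},$$

where $c\mathbf 1_U$ is $c$ with the coordinates outside $U$ set to zero. The minimum over $U$ allows some arms to be given up in order to protect the others. Neither quantity involves any dynamics.

**Theorem 2 (the gap for every constraint).** Let $\mathcal F$ be arbitrary.

(a) Under Assumption 1, FTSA with a suitable arbiter has conversion loss at most $\Gamma(\ell)\le d(\ell)$.

(b) Fix $x\in\operatorname{conv}\mathcal F$ with all $\beta_i>0$, values $v_i>0$, and integers $D_i\ge2/\beta_i$. Consider all instances that have LP-optimal policies with these rates, values and settling times, and with $H_i\le D_iv_i$. Put $c_i=3D_iv_i$. Over these instances,

$$\tfrac14\,\Gamma(c)\ \le\ \sup\,(V^{\rm rel}-V^*)\ \le\ \Gamma(c).$$

The bound $d(\ell)$ is achieved with one linear optimization over $\mathcal F$ per step. We do not claim that the best $U$ is easy to find. In terms of mixing times, the result takes the following form.

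**Corollary 1.** Fix $\mathcal F$, $\tau\ge1$, $\beta_0>0$ and $x\in\operatorname{conv}\mathcal F\cap[\beta_0,1-\beta_0]^N$. Over instances with rewards in $[0,1]$ that have LP-optimal policies with rates $x$ and mixing times at most $\tau$,

$$d(\mathbf 1)\le\sup\,(V^{\rm rel}-V^*)\le\frac{17\tau}{\beta_0}\,d(\mathbf 1).$$

For fixed $\tau$ and $\beta_0$, the per-arm gap thus vanishes for all such arms if and only if the expected Hamming distance from $Q$ to $\mathcal F$ is $o(N)$.

For identical arms and Whittle's constraint $\sum_ia_i=\alpha N$, we have $d(\mathbf 1)\le\sqrt{N\alpha(1-\alpha)}$. If the arbiter overrules as few arms as possible, then

$$\frac{V^*-V^{\rm FTSA}}N\le\frac{17\tau}{\sqrt{\min\{\alpha,1-\alpha\}\,N}} .\tag{2}$$

This recovers the rate of [HXCW24], now under arbitrary tie-breaking.

**Proof sketch.** The negative part of $\nu$ is multiplied by $1+1/D$ at each step, while its effect on the advice decays like $\eta_k$. Condition (1) therefore keeps $\nu p$ in $[0,1]$. The expectation of the tensor product $\bigotimes_i\nu_i$ stays equal to $\bigotimes_i\mu_i$, which gives independence. An overruled arm is detached for $2D$ steps on average and forfeits at most $H$ in bias. The lower bound uses arms that shut down for a while whenever they are overruled. Appendix A has the details.

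## 5 Downward-closed constraints

**Problem setup.** Suppose now that $a\in\mathcal F$ and $a'\le a$ imply $a'\in\mathcal F$. We regard $\widehat A_i(t)=1$ as a request, which the arbiter may refuse. In this section we take $\beta=x$ in (1), which weakens Assumption 1. Lemma 1 holds with this meaning of $\beta$ too.

**Our policy.** We change one thing in FTSA: a detached arm always advises the passive action. The virtual states are then needed only in the analysis, and the policy reduces to the following.

> **Algorithm 2: Backoff**
>
> Each arm makes requests according to $\bar\pi$, applied to its real state. At time $0$, and whenever it is overruled, it stays silent for $D+W$ steps. Here $W$ is a fresh geometric variable on $\{0,1,\dots\}$ with mean $D$.

**Conversion loss and optimality gap.** Backoff prevents refusals from building up congestion.

**Theorem 3.** Suppose that Assumption 1 holds with $\beta=x$. Under Backoff, for every arbiter, every time $t$ and every nondecreasing $\varphi:\{0,1\}^N\to\mathbb R$,

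$$\mathbb E\,\varphi(\widehat A(t))\le\mathbb E\,\varphi(Q).$$

Theorem 1(b) also holds. For downward-closed $\mathcal F$, Theorem 2 holds with $\beta=x$ and with Backoff in place of FTSA.

We say that the policies have *memory at most $\kappa$* if $x_i\ell_i\le\kappa v_i$ for all $i$. In words, one refusal costs at most what the arm earns from $\kappa$ activations. For rewards in $[0,1]$, Lemma 1 allows $\kappa=\max_i\tau_i(14+3x_i/v_i)$.

Define

$$\gamma(\mathcal F)=\sup\big\{d(c)/\langle c,x\rangle:\ x\in\operatorname{conv}\mathcal F,\ c\ge0,\ \langle c,x\rangle>0\big\}.$$

Then $1-\gamma(\mathcal F)$ is the correlation gap of $\mathcal F$ in the sense of [CVZ14].

**Corollary 2 (when the relaxation is tight).** Let $\mathcal F$ be downward closed and $\kappa\ge8$. Over instances with $V^{\rm rel}>0$ that have LP-optimal policies of memory at most $\kappa$,

$$\gamma(\mathcal F)\le\sup\frac{V^{\rm rel}-V^*}{V^{\rm rel}}\le\kappa\,\gamma(\mathcal F).$$

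Backoff achieves the upper bound.

For example, if at most $B$ arms may be active, then $\gamma\le1/\sqrt{2\pi B}$ [Yan11]. The relative gap is then at most $\kappa/\sqrt{2\pi B}$, however small $B/N$ is.

Next consider a *network*. Each resource $\rho$ can support $B_\rho\ge B$ active arms, where $B_\rho$ and $B$ are positive integers. An active arm occupies a fixed set of at most $\Delta$ resources. There may be any number of arms and resources.

**Corollary 3 (networks).** Suppose that the rates of the arms using each resource sum to at most its capacity. Suppose also that $v_i\le w_i$ and $x_i\ell_i\le\kappa w_i$ for some numbers $w_i$ and $\kappa\ge2$. Let each arm independently take part in Backoff with a suitable probability, and otherwise stay passive.

(a) If each overloaded resource refuses a uniformly random set of requests of the excess size, then arm $i$ earns an average reward of at least

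$$v_i-3w_i\sqrt{\ln(\kappa\Delta)/B}.$$

(b) If all requests at an overloaded resource fail, then arm $i$ earns at least $v_i-3w_i\sqrt{\ln(\kappa\Delta B)/B}$.

For rewards in $[0,1]$ one can take $w_i=1$ and $\kappa=17\max_i\tau_i$. Part (b) is a collision model. It needs no scheduler, and an arm learns only whether its own request succeeded.

**Corollary 4 (matroids).** Let $\mathcal F$ be the intersection of $K$ matroids. If there are LP-optimal policies of memory at most $\kappa$, where $\kappa\ge1$, then Backoff on a random subset of the arms earns at least $V^{\rm rel}/(2K\kappa)$.

The order $1/\kappa$ cannot be improved, even when the constraint is that at most one arm is active. For each even $L$ there are such instances with $\kappa=L+5$ and $\limsup_{N\to\infty}V^*/V^{\rm rel}\le16/L$.

## 6 Conclusion

Signed virtual states keep the arms' proposals independent without any synchronization assumption. This separates the two sources of loss in a restless bandit. The dynamics set the price of overruling an arm, and the constraint sets how often independent proposals must be overruled. Together they determine the worst-case relaxation gap for every constraint, up to a factor of four.

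Our lower bounds concern $V^{\rm rel}-V^*$. When that gap is large, it remains open how closely an efficient policy can approach $V^*$ itself. Constraints that depend on the states are another open direction.

# Appendices

## A Proofs for arbitrary constraints

### A.1 Proof of Lemma 1

The span of a function is its maximum minus its minimum. Applying $\bar P$ does not increase the span, and applying $\bar P^\tau$ at least halves it. Since $x=\mu\bar P^kp$ lies between the extreme values of $\bar P^kp$, we get $\eta_k\le2^{-\lfloor k/\tau\rfloor}$. As $D\ge6\tau$,

$$\sum_k(1+1/D)^k\eta_k\le\tau\sum_{n\ge0}2^{-n}e^{(n+1)/6}\le3\tau\le\beta D/2 .$$

Up to an additive constant, $h=\sum_k(\bar P^k\bar r-v)$, where $\bar r(s)$ is the expected one-step reward under $\bar\pi$. For rewards in $[0,1]$, this function has span at most $2\tau$. Hence $H\le2\tau+1\le3\tau$, and $\ell\le12\tau/\beta+2+3\tau\le17\tau/\beta$. ∎

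### A.2 The advice is well defined

**Lemma 2.** Suppose that (1) holds. At every moment, $\nu$ is either a probability vector or satisfies $|\nu\bar P^kp-x|\le\beta$ for all $k\ge0$.

*Proof.* Every update preserves the total mass one. An arm's $\nu$ is a probability vector while it is attached, and also while it is detached and has not yet tossed a coin.

Put $\lambda=1+1/D$. An unsuccessful toss replaces $\nu$ by $\lambda\nu-\delta_{S(t)}/D$. Let $\nu_0$ be the probability vector held at age $0$, and let $s_u$ be the real state at age $u$. After an unsuccessful toss at age $j\ge D$,

$$\nu=\lambda^{j-D+1}\,\nu_0\bar P^j-\frac1D\sum_{u=D}^j\lambda^{j-u}\,\delta_{s_u}\bar P^{j-u}.$$

The sequence $\eta_k$ is nonincreasing, because each entry of $\bar P^{k+1}p$ is an average of entries of $\bar P^kp$. Multiplying the display by the vector $\bar P^kp-x\mathbf 1$ therefore gives

$$|\nu\bar P^kp-x|\le\lambda^{j-D+1}\eta_j+\frac1D\sum_{n\ge0}\lambda^n\eta_n .$$

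The second term is at most $\beta/2$ by (1). For the first term, $\lambda^{j+1}\ge\lambda^D\ge2$ implies

$$\lambda^{j-D+1}\le\tfrac12\lambda^{j+1}\le\lambda^{j+1}-1=\frac1D\sum_{n=0}^j\lambda^n .$$

Since $\eta_j\le\eta_n$ for $n\le j$, the first term is also at most $\beta/2$. The bound holds for all $k$, so the update $\nu\gets\nu\bar P$ preserves it. ∎

The proof assumes nothing about the real states $s_u$, so it applies to every arbiter.

### A.3 Proof of Theorem 1

With $\beta=\min\{x,1-x\}$, Lemma 2 gives $\nu p\in[0,1]$. Hence FTSA is well defined.

**Part (a).** At any fixed time the vectors $\nu_i$ are bounded. Condition on the entire history before a given step of Algorithm 1. The updated vectors are then independent across arms, with the following means.

- *Step 1.* The mean is $\nu$, by the form of the update.
- *Step 2.* The mean is $\nu\bar P$. For an attached arm this holds because $\nu=\delta_{S(t)}$ and $\widehat A(t)\sim\bar\pi(\cdot\mid S(t))$.
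- *Step 3.* No vector changes.
- *Step 4.* The mean is $\nu$. An arm that is still attached has $A(t)=\widehat A(t)$, so its next state has law $P(S(t),\widehat A(t),\cdot)=\nu$.

Thus steps 1, 3 and 4 preserve $\mathbb E\bigotimes_i\nu_i$, and step 2 multiplies it by $\bigotimes_i\bar P_i$. It starts at $\bigotimes_i\mu_i$, so it always equals $\bigotimes_i\mu_i$.

Now take the vectors $\nu_i$ just before step 2 at time $t$. Each has total mass one, so for every $a\in\{0,1\}^N$,

$$\mathbb P(\widehat A(t)=a)=\mathbb E\prod_i\sum_s\nu_i(s)\bar\pi_i(a_i\mid s)=\prod_i\sum_s\mu_i(s)\bar\pi_i(a_i\mid s)=\mathbb P(Q=a).$$

**Part (b).** Fix an arm, and write $r_t$ for its reward at time $t$. Let $m_j=D+(D-j)^+$, the expected number of detached steps that remain at age $j$. At the start of time $t$, define

$$\Psi_t=\begin{cases}h(S(t))&\text{if the arm is attached},\\-v\,m_j&\text{if it is detached with age }j.\end{cases}$$

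After step 1, let $\Psi_t'=h(S(t))$ if the arm is attached, and $\Psi'_t=-v(1+m_{j+1})$ otherwise. We have $m_j=1+m_{j+1}$ for $j<D$, and $m_j=(1-\theta)(1+m_{j+1})$ for $j\ge D$. Since $h\ge0$, it follows that $\mathbb E\Psi'_t\ge\mathbb E\Psi_t$.

Let $Z=r_t-v+\Psi_{t+1}$. There are three cases.

- The arm is detached after step 1. Then $Z\ge\Psi_t'$, because $r_t\ge0$.
- The arm is attached and is not overruled. Then, given the history through step 3, $Z$ has mean $G(S(t),\widehat A(t))-v$.
- The arm is attached and is overruled. Then $Z\ge-v-2Dv\ge G(S(t),\widehat A(t))-v-\ell$.

For an arm that is attached after step 1, the conditional mean of $G(S(t),\widehat A(t))-v$ at that moment is $h(S(t))=\Psi_t'$. Combining the cases gives

$$\mathbb E[r_t-v+\Psi_{t+1}]\ge\mathbb E\Psi_t-\ell\,\mathbb P\big(A(t)\ne\widehat A(t)\big).$$

Sum over $t<T$, and use $\Psi_0=-2Dv$ and $\Psi_T\le\max h\le H$. ∎

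### A.4 Proofs of Theorem 2 and Corollary 1

**Upper bounds.** Let $U$ attain the minimum in $\Gamma(\ell)$. Let the arbiter choose $a\in\mathcal F$ to minimize $\sum_{i\in U}\ell_i|\widehat A_i(t)-a_i|$. By Theorem 1(a), this minimum has mean $d(\ell\mathbf 1_U)$ at every time. Sum Theorem 1(b) over $i\in U$, use $r_i\ge0$ for the other arms, divide by $T$, and let $T\to\infty$. This proves part (a). The upper bound in part (b) follows because $\ell_i\le c_i$.

**Lower bound.** Give each arm the states $\{0,1,\text{off}\}$.

- In state $s\in\{0,1\}$, action $s$ earns $v$ and leads to a fresh $\text{Bernoulli}(x)$ state. The other action earns nothing and leads to off.
- In state off, the arm earns nothing. Under either action it moves to a fresh $\text{Bernoulli}(x)$ state with probability $1/(D-1)$, and otherwise stays off.

Let $\bar\pi$ take action $s$ in state $s\in\{0,1\}$, and activate with probability $x$ in state off. It has rate $x$ and value $v$. Also $\eta_0\le1$ and $\eta_k=0$ for $k\ge1$, so $D\ge2/\beta$ is a settling time. The bias is $h(0)=h(1)=(D-1)v$ and $h(\text{off})=0$, so $H=Dv$. No reward exceeds $v$. Hence these policies are LP-optimal, and $V^{\rm rel}=\sum_iv_i$.

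Take any feasible policy, and average over $t=1,\dots,T$. Let $o_i$ be the average probability that arm $i$ is off. Let $z_i$ be the average probability that it is not off and $A_i(t)\ne S_i(t)$. The average loss relative to $V^{\rm rel}$ is $\Lambda=\sum_iv_i(o_i+z_i)$.

Balancing the flow into and out of state off gives $o_i=(D_i-1)z_i+O(1/T)$. Therefore

$$\sum_iv_io_i\le\Lambda,\qquad\sum_ic_iz_i=3\Lambda+O(1/T).$$

Let $U_t$ be the set of arms that are not off at time $t\ge1$. Given $U_t$, their states are independent $\text{Bernoulli}(x_i)$ variables. Since $A(t)\in\mathcal F$,

$$\Gamma(c)\le\mathbb E\Big[\sum_{i\notin U_t}v_i+d(c\mathbf 1_{U_t})\Big]\le\mathbb E\Big[\sum_{i\notin U_t}v_i+\sum_{i\in U_t}c_i|S_i(t)-A_i(t)|\Big].$$

Averaging over $t$ gives $\Gamma(c)\le4\Lambda+O(1/T)$. This proves Theorem 2. ∎

**Corollary 1.** The upper bound follows from Theorem 2(a) and Lemma 1. For the lower bound, let the state of arm $i$ be a fresh $\text{Bernoulli}(x_i)$ variable at every step, and let the reward be $\mathbf 1\{a=s\}$. The policy $a=s$ has mixing time $1$. Here $V^{\rm rel}=N$ and $V^*=N-d(\mathbf 1)$. ∎

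## B Proofs for downward-closed constraints

### B.1 Proof of Theorem 3

Run Backoff as Algorithm 1, with detached arms advising $0$, and update the virtual states exactly as before. Lemma 2 and the four conditional means in Appendix A.3 do not use the advice of detached arms. Neither does the proof of Theorem 1(b). All of them therefore remain valid.

Fix a time $T$. Up to step 2 of time $T$, define

$$M_i=\nu_i\bar P_i^{\,k}p_i,$$

where $k=T-t$ before step 2 of time $t$, and $k=T-t-1$ after it. Initially $M_i=x_i$. Lemma 2 with $\beta=x$ gives $M_i\ge0$. At each step, given the history, the new values $M_i'$ are independent and have means $M_i$.

Let $\Phi(z)$ be the expectation of $\varphi$ under independent $\text{Bernoulli}(z_i)$ coordinates. The function $\Phi$ is multilinear and nondecreasing on $[0,1]^N$. Write $\wedge$ for the coordinatewise minimum. By independence and Jensen's inequality, conditionally on the history,

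$$\mathbb E\,\Phi(M'\wedge\mathbf 1)=\Phi\big(\mathbb E[M'\wedge\mathbf 1]\big)\le\Phi(M\wedge\mathbf 1).$$

At time $T$ the requests are conditionally independent. An attached arm requests with probability $M_i\le1$, and a detached arm does not request. Hence

$$\mathbb E\,\varphi(\widehat A(T))\le\mathbb E\,\Phi(M\wedge\mathbf 1)\le\Phi(x)=\mathbb E\,\varphi(Q).$$

For downward-closed $\mathcal F$, the quantity $\min_{a\in\mathcal F}\sum_ic_i|q_i-a_i|$ is the least weight that must be deleted from $q$ to make it feasible. It is nondecreasing in $q$, so the upper bounds in Appendix A.4 carry over. The lower bound used $\beta$ only through $1\le\beta D/2$, so it carries over as well. ∎

### B.2 Proof of Corollary 2

Backoff loses at most $d(\ell)\le\gamma(\mathcal F)\langle\ell,x\rangle\le\kappa\,\gamma(\mathcal F)V^{\rm rel}$.

For the lower bound, fix $x\in\operatorname{conv}\mathcal F$ and $c\ge0$. Let the state of arm $i$ be a fresh $\text{Bernoulli}(x_i)$ variable at every step, with reward $c_isa$. Then $V^{\rm rel}=\langle c,x\rangle$ and $V^*=\langle c,x\rangle-d(c)$.

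It remains to check the memory. If $x_i=0$, use the passive policy, for which $\ell_i=0$. Otherwise use $a=s$. This policy has $v_i=c_ix_i$, $H_i\le2c_i$, and settling time $\lceil2/x_i\rceil\le3/x_i$. Thus $x_i\ell_i\le8v_i$. ∎

### B.3 Proof of Corollary 3

Let each arm take part with probability $1-\varepsilon$. We may assume that the values of $\varepsilon$ chosen below are less than $1$, since otherwise the claims are trivial.

Fix a participating arm $i$ and one of its resources $\rho$. Let $X$ be the number of other requests at $\rho$. Given the requests, the probability that $\rho$ refuses arm $i$ is at most

$$\widehat A_i\,(X+1-B_\rho)^+/B\quad\text{in (a)},\qquad\widehat A_i\,\mathbf 1\{X\ge B_\rho\}\quad\text{in (b)}.$$

Both expressions are nondecreasing in the requests. Apply Theorem 3 conditionally on the set of participants, and then average over that set. For an upper bound we may therefore take $\widehat A_i\sim\text{Bernoulli}(x_i)$ and, independently, take $X$ to be a sum of independent Bernoulli variables with mean at most $(1-\varepsilon)B_\rho$.

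Since $(1-\varepsilon)(e^\varepsilon-1)\le\varepsilon-\varepsilon^2/2$, we have $\mathbb E\,e^{\varepsilon(X-B_\rho)}\le e^{-\varepsilon^2B/2}$. Markov's inequality and the bound $z^+\le e^{\varepsilon z-1}/\varepsilon$ give

$$\mathbb P(X\ge B_\rho)\le e^{-\varepsilon^2B/2},\qquad\mathbb E(X+1-B_\rho)^+\le\varepsilon^{-1}e^{-\varepsilon^2B/2}.$$

By Theorem 1(b) and a union bound over resources, the loss of arm $i$ is at most $w_i$ times

$$\varepsilon+\frac{\kappa\Delta}{\varepsilon B}e^{-\varepsilon^2B/2}\quad\text{in (a)},\qquad\varepsilon+\kappa\Delta e^{-\varepsilon^2B/2}\quad\text{in (b)}.$$

Choose $\varepsilon^2=2\ln(\kappa\Delta)/B$ in (a), and $\varepsilon^2=2\ln(\kappa\Delta B)/B$ in (b). In both cases $\varepsilon^2B\ge1$, so the expression is at most $2\varepsilon$. ∎

### B.4 Proof of Corollary 4

**The guarantee.** We use the following fact from [CVZ14]. Let $x$ lie in a matroid polytope, let $b\in(0,1]$, and let $c\ge0$. If a random set contains each element $i$ independently with probability $bx_i$, then its heaviest independent subset has expected weight at least $(1-e^{-b})\langle c,x\rangle$.

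Let each arm take part with probability $b=1/(K\kappa)$. For each matroid, select an independent subset of the requests with maximum $\ell$-weight. Grant the intersection of these $K$ subsets. The weight discarded by each matroid is nondecreasing in the requests. By Theorem 3 and the fact above, its mean is at most

$$(b-1+e^{-b})\langle\ell,x\rangle\le\tfrac12b^2\kappa V^{\rm rel}.$$

By Theorem 1(b), the policy earns at least $(b-K\kappa b^2/2)V^{\rm rel}=V^{\rm rel}/(2K\kappa)$.

**Tightness.** Let $N\ge2$, and allow at most one active arm. The state of an arm is $(j,q)$. Here $j\in\{0,\dots,L-1\}$ is a level, and $q$ is a fresh $\text{Bernoulli}(1/N)$ bit at every step.

- If $q=0$, the level does not change.
- If $q=1$ and the arm is passive, the level is reset to $0$.
- If $q=1$ and the arm is active, the level increases by one modulo $L$. Completing the cycle earns $L$. There are no other rewards.

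With $h(j,q)=j+q$, every action satisfies $G\le h+1/N$, with equality for $a=q$. So the policy $a=q$ is LP-optimal, with $x=v=1/N$ and $V^{\rm rel}=1$. It has $H\le L+1$ and settling time $2N$. Its memory is therefore at most $L+5$.

Take a stationary optimal policy, which exists because the system is a finite MDP. Let $J$ be its long-run number of completed cycles per step, so that $V^*=LJ$. Let $u_j$ be the long-run mean fraction of arms at level $j$ or higher, with $u_0=1$ and $u_L=0$.

Fix $1\le j<L$. Arms enter this set of levels at rate at most $u_{j-1}-u_j$. If the set holds $n=bN$ arms, then at least $(Y-1)^+$ of them are reset, where $Y\sim\text{Binomial}(n,1/N)$. By the Bonferroni inequalities,

$$\mathbb E(Y-1)^+=b-1+(1-1/N)^n\ge\binom n2N^{-2}-\binom n3N^{-3}\ge\frac{b^2}3-\frac1N .$$

Flow balance and Jensen's inequality give

$$u_{j-1}-u_j\ge J+u_j^2/3-1/N .$$

This also holds for $j=L$, because $J\le u_{L-1}$.

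Pass to any limit point as $N\to\infty$, which removes the last term. Whenever $u_j>0$, we then have $1/u_j-1/u_{j-1}\ge1/(3+u_j)\ge1/4$. Hence $u_j\le4/j$. Summing the flow inequalities over $j>L/2$ gives $LJ/2\le u_{L/2}\le8/L$, so $LJ\le16/L$. ∎
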